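# How Many Covariates Can a $2^K$ Factorial Experiment Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates can improve a factorial experiment through balance in the design or through regression adjustment in the analysis. With fixed numbers of factors and covariates, both routes reach the same oracle precision. We determine when that precision remains attainable as both numbers grow, allowing $2^K$ to exceed the sample size $n$ and leaving the potential outcomes arbitrary. For hierarchical families of effects of bounded order, whose sizes have product at most $n$, we give necessary and sufficient conditions for design alone, for analysis alone, and for all designs and estimators together. The three thresholds can differ by powers of $n$. The cost of balance is the density of a family of effects rather than its size, so $L$ covariates can be balanced across all effects of order at most $d$ exactly when $LK^{d-1}=o(n)$. As a result, design can exploit order $K$ times as many covariates as any estimator can after complete randomization. Polynomial-time procedures attain all three thresholds. For the proposed design, we also establish peakedness and construct confidence sets that remain valid when the regression coefficients cannot be estimated.

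## 1. Introduction

Rerandomization discards treatment allocations with poor covariate balance (Morgan and Rubin, 2012). Branson, Dasgupta and Rubin (2016) applied it to $2^K$ factorial experiments, and Li, Ding and Rubin (2020) derived its randomization-based asymptotic theory. Under their Mahalanobis criterion, the usual estimators have covariance $V^\perp+vV^\parallel$, where $V^\parallel$ is the part explained by the covariates. A stringent criterion makes $v$ small and reproduces the precision of regression adjustment (Lu, 2016; Li and Ding, 2020; Zhao and Ding, 2023).

That theory is motivated by experiments with many covariates and many factors, but it holds both numbers fixed. With $L$ covariates and $F$ effects, the criterion has $LF$ degrees of freedom. At a fixed acceptance probability, $v$ therefore tends to one as $LF$ grows. Tiers of effects, and the adaptive weights of Han and Deng (2026), decide which effects receive the limited gain. It has remained unclear how much of this limitation is due to rejection sampling and how much is unavoidable.

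Later work treats parts of the problem. For one factor, Wang and Li (2022) allow the number of covariates to diverge. Harshaw et al. (2024) obtain a finite-sample guarantee for the Gram–Schmidt walk design, which is useful with $o(n)$ covariates; Chatterjee, Dey and Goswami (2023) prove a central limit theorem for it. Cytrynbaum (2026) studies limits of covariate balance beyond low dimension. For several treatments, there are matched tuples (Bai, Liu and Tabord-Meehan, 2024) and recursive splitting along a binary tree (Arbour et al., 2022). Both balance every treatment combination and so need at least $2^K$ units.

We find three phenomena that do not appear when $K$ is fixed. First, the cost of balancing a tier of effects is the largest number of effects per factor in any part of the tier. All $K$ main effects cost no more than one main effect. All two-factor interactions cost order $K$, and no design with bounded aliasing can do better.

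Second, design and analysis cease to be equivalent. Suppose that one main effect is of interest and that all $K$ factors may interact with the covariates. A suitable design gives the unadjusted estimator oracle precision whenever $L=o(n)$, for every $K$. Under any design that ignores the covariates, every estimator needs $LK=o(n)$.

Third, design and analysis together can succeed where each fails alone. We identify the threshold for the best combination. Its lower bound covers all designs and all estimators, including biased and nonlinear ones.

Our design uses the one-factor theorem of Harshaw et al. (2024) as a building block. The contributions here are the way it is applied across factors, its combination with adjustment, and the matching lower bounds.

Section 2 sets up the problem and Section 3 states the main theorem. Section 4 constructs the procedures and confidence sets. Section 5 gives the lower bounds, and Section 6 lists what remains open. The Supplementary Material contains the proofs.

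## 2. Notation for a $2^K$ factorial experiment with many factors

### 2.1. Potential outcomes, estimands and treatment assignment

Unit $i=1,\dots,n$ has a fixed potential outcome $Y_i(z)$ for each $z\in\{-1,+1\}^K$. We label a factorial effect by a set $f\subset\{1,\dots,K\}$ and call $|f|$ its order. Its generating function is $g_f(z)=\prod_{k\in f}z_k$. Thus $g_fg_h=g_{f\triangle h}$, where $\triangle$ is the symmetric difference.

A design is a distribution for the assignment matrix $Z\in\{-1,+1\}^{n\times K}$, whose rows are $Z_i$. It may depend on the covariates but not on the potential outcomes. Let $E_0$ denote the average over uniform $z$. The average factorial effect (Dasgupta, Pillai and Rubin, 2015) and its *usual estimator* are
$$
\tau_f=\frac2n\sum_{i=1}^nE_0(g_fY_i),\qquad \hat\tau_f=\frac2n\sum_{i=1}^n g_f(Z_i)Y_i(Z_i).
$$
When all treatment groups have the same size, $\hat\tau_f$ is the difference in means. We write $\mathbf z_f=(g_f(Z_i))_{i\le n}$. In the Bernoulli factorial experiment (BFE), all entries of $Z$ are independent fair signs.

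For vectors, $|\cdot|$ is the Euclidean norm and $\circ$ is the element-wise product. Matrix inequalities refer to the positive semi-definite order.

### 2.2. Covariates and oracle precision

Let $X$ be the $n\times p$ covariate matrix with rows $x_i'$, possibly including an intercept. For $L\ge1$, define
$$
\mathcal X(n,L)=\{X:\ X'X\le nI,\ \max_i|x_i|^2\le L\},
$$
where $p$ is arbitrary. For whitened covariates, the smallest admissible $L/n$ is the largest leverage. If their coordinates are bounded, $L$ is of the order of the number of covariates.

Let $\mathcal T$ be the family of target effects. Let $\mathcal H$ be the family of effects whose interactions with the covariates we wish to exploit. For any coefficients $\beta=(\beta_h)_{h\in\mathcal H}$, write
$$
Y_i(z)=\ell_i(z)+e_i(z),\qquad \ell_i(z)=\sum_{h\in\mathcal H}g_h(z)\,x_i'\beta_h .\tag{2.1}
$$
This defines the residual $e_i$ and imposes no model. Put $\|\beta\|^2=\sum_h|\beta_h|^2$ and $\|e\|^2=n^{-1}\sum_iE_0e_i^2$, and define $\|Y\|$ likewise. On $\mathcal X(n,L)$ we have $\|Y\|\le\|e\|+\|\beta\|$.

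**Definition 1.** A design with estimators $\tilde\tau_f$ is *$(a,v)$-precise* for $X$ if, for all nonempty $f\in\mathcal T$ and all $(\beta,e)$ in (2.1),
$$
\frac n4\,E(\tilde\tau_f-\tau_f)^2\le a\|e\|^2+v\|\beta\|^2 .
$$

The number $v$ plays the role of the coefficient of $V^\parallel$ under rerandomization. Criteria of this worst-case type appear in Kallus (2018) and Harshaw et al. (2024). The BFE with the usual estimators has risk at most $\|Y\|^2$ on this scale, so it is $(a,a/(a-1))$-precise for every $a>1$.

An oracle that knew $\beta$ could attain risk at most $\|e\|^2$. The coefficient of $\|e\|^2$ cannot be improved asymptotically.

**Proposition 1.** If $\mathcal T$ has a nonempty member, every $(a,v)$-precise procedure has $a\ge(1+n^{-1/2})^{-2}$.

The proof is in Appendix A3. We say that *oracle precision is attainable* if there are $a_n\to1$ and $v_n\to0$ such that every $X\in\mathcal X(n,L)$ admits an $(a_n,v_n)$-precise procedure. Here $K,L,\mathcal T,\mathcal H$ may all depend on $n$.

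## 3. The thresholds for design, analysis and their combination

**Condition 1.** The families $\mathcal T$ and $\mathcal H$ are nonempty and hierarchical, that is, closed under taking subsets. Their members have order at most $d$, and $\mathcal T\ne\{\emptyset\}$.

For a family $\mathcal F$ and a set $S$ of factors, let $\mathcal F_S=\{f\in\mathcal F:f\subset S\}$. With maxima over nonempty $S$, define
$$
\kappa_{\rm adj}=|\mathcal H|,\qquad
\kappa_{\rm des}=\max_S\frac{|\mathcal T_S||\mathcal H_S|}{|S|},\qquad
\kappa_{\rm all}=\max_S\min\Big\{|\mathcal H_S|,\frac{|\mathcal T_S||\mathcal H_S|}{|S|}\Big\}.
$$
These costs correspond to three classes of procedures.

- **adj:** one design is used for all $X$, and the estimators are arbitrary. This includes complete randomization and randomized fractional designs.
- **des:** the design is arbitrary, and the usual estimators are used.
- **all:** both the design and the estimators are arbitrary.

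For each class $\bullet$, let $v_\bullet(a)$ be the infimum of those $v$ for which $(a,v)$-precision can be achieved within the class for every $X\in\mathcal X(n,L)$. Put $\epsilon_\bullet=\min\{1,L\kappa_\bullet/n\}$.

**Theorem 1.** Assume Condition 1 and fix $a>1$. There are positive constants $c,C,n_0$, depending only on $(a,d)$, such that
$$
v_{\rm adj}(a)\le C\epsilon_{\rm adj},\qquad v_{\rm des}(a)\le C\epsilon_{\rm des},\qquad
v_{\rm all}(a)\le C\min\{\epsilon_{\rm adj},\epsilon_{\rm des},\epsilon_{\rm all}^{1/2}\}.
$$
If $n\ge n_0$ and $|\mathcal T||\mathcal H|\le n$, then $v_\bullet(a)\ge c\,\epsilon_\bullet$ in each of the three classes.

**Corollary 1.** Assume Condition 1 with fixed $d$, and let $|\mathcal T||\mathcal H|\le n$. Oracle precision is attainable in class $\bullet$ if and only if
$$
L\kappa_\bullet=o(n).
$$
When this holds, an unbiased procedure with polynomial running time attains it.

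Both results follow from Sections 4 and 5, with the details in Appendix A4. Table 1 evaluates the costs in three cases.

**Table 1.** Costs, up to constants depending on $d$.

| Targets $\mathcal T$ | Covariate interactions $\mathcal H$ | $\kappa_{\rm adj}$ | $\kappa_{\rm des}$ | $\kappa_{\rm all}$ |
|---|---|---|---|---|
| all effects of order $\le d$ | $\{\emptyset\}$ | $1$ | $K^{d-1}$ | $1$ |
| $t$ main effects | all effects of order $\le d$ | $K^d$ | $tK^{d-1}$ | $tK^{d-1}$ |
| effects of order $\le2$ in $r$ factors | $\mathcal T$ and all main effects | $r^2+K$ | $r^3$ | $r^2$ |

In the second row, design alone is rate optimal among all procedures, and it improves on every analysis by the factor $K/t$. In the third row, with $r\to\infty$ and $K/r^2\to\infty$, only a combination is optimal.

## 4. Balancing one factor at a time

Throughout this section, $X\in\mathcal X(n,L)$ and $0<\eta<1$.

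### 4.1. The sequentially balanced factorial experiment

Let $\mathcal F$ be any family of nonempty effects, which we regard as the tier to be balanced. Order the factors, and let $\mathcal F^k$ contain the members of $\mathcal F$ whose last factor is $k$. The *load* of the ordering is $\delta=\max_k|\mathcal F^k|$.

The *sequentially balanced factorial experiment* (SBFE) draws the columns of $Z$ in order. Given the first $k-1$ columns, it forms
$$
\psi_{ik}=\big(g_{U\setminus\{k\}}(Z_i)\,x_i\big)_{U\in\mathcal F^k}.
$$
It then draws column $k$ from the Gram–Schmidt walk design with covariates $\psi_{ik}$ and robustness parameter $1-\eta$. If there is nothing to balance, it uses independent fair signs.

The imbalance of an interaction is nonlinear in $Z$, but it is linear in its last factor. Each factor is therefore responsible for at most $\delta$ effects. Define the density $\rho(\mathcal F)=\max_S|\mathcal F_S|/|S|$ and the tier
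$$
\mathcal F(\mathcal T,\mathcal H)=\{f\triangle h:f\in\mathcal T,\ h\in\mathcal H\}\setminus\{\emptyset\}.
$$

**Proposition 2.** If the members of $\mathcal F$ have order at most $r$, a greedy ordering has load at most $r\rho(\mathcal F)$. Under Condition 1, $|\mathcal F(\mathcal T,\mathcal H)_S|\le|\mathcal T_S||\mathcal H_S|$ for every $S$. Hence this tier has an ordering with load at most $2d\kappa_{\rm des}$.

The ordering is the smallest-last ordering of Matula and Beck (1983). The proof is in Appendix A1.

### 4.2. Unbiasedness and sampling covariance

Let $\hat\tau$ be the vector of usual estimators of the targets. Let $V$, $V^\perp$ and $V^\parallel$ be its covariance matrices under the BFE when the potential outcomes are $Y$, $e$ and $\ell$, respectively.

**Theorem 2.** Under the SBFE, every $\hat\tau_f$ is unbiased, and the following hold.

(i) We have $\operatorname{Cov}(\mathbf z_U)\le I/(1-\eta)$ for all nonempty $U$, and $\operatorname{Cov}(X'\mathbf z_U)\le(L\delta/\eta)I$ for all $U\in\mathcal F$.

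(ii) If $\mathcal F\supset\mathcal F(\mathcal T,\mathcal H)$, the usual estimators are $\big(\frac1{1-\eta},\frac{L\delta}{\eta n}\big)$-precise. If also $X'X=nI$, then
$$
\operatorname{Cov}(\hat\tau)\le\frac1{1-\eta}V^\perp+\frac{L\delta}{\eta n}V^\parallel .
$$

Theorem 2 holds because the contributions of different factors are orthogonal martingale differences. In particular, the loss $1/(1-\eta)$ does not compound over factors. Its proof is in Appendix A1.

**Example 1.** Let the target be the main effect of factor 1, and let $\mathcal H$ contain all effects of order at most one. The SBFE balances $x_i$ across factor 1 and $(x_i,Z_{i1}x_i)$ across each other factor, so $\delta\le2$. With $L\asymp K\asymp n^{2/3}$, the unadjusted estimator has oracle precision, although $\beta$ has order $n^{4/3}$ coordinates when $p\asymp L$. By Theorem 1, no estimator has this property after complete randomization. $\square$

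### 4.3. Combination with regression adjustment

First consider the BFE. Let $\phi_i=(g_h(Z_i)x_i)_{h\in\mathcal H}$, and let $\nu_i=E\{g_f(Z_i)\phi_i\}$, which is known. With $\lambda=\eta/(L|\mathcal H|)$ and $\theta_1=0$, define
$$
r_i=Y_i(Z_i)-\phi_i'\theta_i,\qquad\theta_{i+1}=\theta_i+\lambda r_i\phi_i,\qquad
\tilde\tau_f=\frac2n\sum_{i=1}^n\{g_f(Z_i)r_i+\nu_i'\theta_i\}.\tag{4.1}
$$

**Proposition 3.** Under the BFE, the estimators (4.1) are unbiased and $\big(\frac1{1-\eta},\frac{L|\mathcal H|}{\eta n}\big)$-precise.

This is a consequence of the classical pathwise bound for the Widrow–Hoff rule (Cesa-Bianchi, Long and Warmuth, 1996).

To combine the two routes, assume Condition 1 and write $\mathcal F=\mathcal F(\mathcal T,\mathcal H)$.

1. Start with the set $S$ of all factors. While $|\mathcal H_S|>\kappa_{\rm all}$, delete a factor lying in the fewest members of $\mathcal F_S$. Call the remaining set $W$ the *core*.
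2. Run the SBFE for the tier $\mathcal F\setminus\mathcal F_W$. Assign the core first and the other factors in reverse order of deletion.
3. For target $f$, apply (4.1) to the core factors, with target $f\cap W$, family $\mathcal H_W$, and responses $g_{f\setminus W}(Z_i)Y_i(Z_i)$.

**Theorem 3.** This procedure is unbiased and $(a,v)$-precise with
$$
a=\frac{1+2\eta}{1-\eta},\qquad v=\frac{2\eta}{1-\eta}+\frac{(2d+1)L\kappa_{\rm all}}{\eta n}.
$$

The proofs of Proposition 3 and Theorem 3 are in Appendix A2. The latter uses $\kappa_{\rm all}$ only to bound $|\mathcal H_W|+\delta$. In practice one can stop the deletions where this sum is smallest, without computing $\kappa_{\rm all}$.

### 4.4. Peakedness and conservative confidence sets

In Example 1, the residuals cannot be recovered by regression, so a residual-based covariance estimator is unavailable. We use the classical device of independent replicates instead.

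Let $B$ be a power of two. Assign $\log_2B$ artificial factors by the SBFE whose tier contains all their nonempty effects. Their level combinations define blocks $I_1,\dots,I_B$. Within each block, independently run the SBFE for $\mathcal F(\mathcal T,\mathcal H)$, with load $\delta\ge1$.

Fix $m$ nonempty targets and restrict $\hat\tau,\tau,V,V^\perp$ to them. With $g=(g_f)$ the corresponding vector, set
$$
T_b=\frac2{\sqrt n}\sum_{i\in I_b}g(Z_i)Y_i(Z_i),\qquad
\hat\Sigma=\sum_{b=1}^B(T_b-\bar T)(T_b-\bar T)',
$$
where $\bar T$ is the average of the $T_b$.

**Condition 2.** The number $m$ is fixed, and some decomposition (2.1) has $\|\beta\|=O(1)$ and $n^{-1}\sum_iE_0e_i^4=O(1)$. Moreover, $\eta\to0$, $B\to\infty$, $B^2\le n$, and $v_n=BL\delta/(\eta n)\to0$.

Suitable $\eta$ and $B$ exist whenever $L\delta=o(n)$. Choose $\omega_n\to0$ with $\omega_n/(B^{-1/4}+v_n^{1/2})\to\infty$.

As in Li, Ding and Rubin (2020), one symmetric law is *more peaked* than another if it gives at least as much probability to every symmetric convex set.

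**Theorem 4.** Under this design and Condition 2, the following hold.

(i) The sequence $\sqrt n(\hat\tau-\tau)$ is tight. Along any subsequence on which it converges in law and $nV,nV^\perp$ converge, its limit is a mixture of centered Gaussian laws. This limit is more peaked than both $N(0,\lim nV)$ and $N(0,\lim nV^\perp)$.

(ii) The set
$$
\{\mu:\ n(\hat\tau-\mu)'(\hat\Sigma+\omega_nI)^{-1}(\hat\tau-\mu)\le\chi^2_{m,1-\alpha}\}
$$
has asymptotic coverage at least $1-\alpha$.

(iii) For each target $f$, $E\hat\Sigma_{ff}\le4\|e\|^2/(1-\eta)+4v_n\|\beta\|^2$.

Part (iii) shows that the estimated variances also reach the oracle bound. The proof is in Appendix A5.

## 5. Limits for all designs and estimators

Call a set $P\subset\mathcal T\times\mathcal H$ *separated* if its targets $f$ are nonempty and the sets $f\triangle h$, for $(f,h)\in P$, are distinct and nonempty.

**Theorem 5.** Fix $a\ge1$. There are positive constants $c,C,n_0$, depending only on $a$, with the following property. Let $n\ge n_0$, and let the $n\times p$ matrix $X$ have independent fair signs as entries. Let $P$ be a separated set of $F$ pairs, $1\le F\le n$, involving $t$ targets and $s$ factors. Each statement below holds with probability at least $1-e^{-n}$ over $X$.

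(i) If $pF\ge Cn(s+t)$, no design with any estimators is $(a,c)$-precise.

(ii) If $pF\ge Cns$, no design with the usual estimators is $(a,c)$-precise.

(iii) If $pF\ge Cnt$ and the design is fixed before $X$ is drawn, no estimators are $(a,c)$-precise.

Informally, a precise procedure must nearly solve $pF$ equations. The design supplies $ns$ signs and the estimators supply $nt$ weights. A design could make the equations redundant by aliasing effects, but the bound $a\|e\|^2$ prevents this. The proof is in Appendix A3.

The same argument gives a statement about balance alone.

**Corollary 2.** Let $X$ be as in Theorem 5, and let $\mathcal F$ contain all nonempty effects of order at most $d$. For constants depending only on $(a,d)$, suppose that $n\ge n_0$, $|\mathcal F|\le n$ and $pK^{d-1}\ge Cn$. With probability at least $1-e^{-n}$, every design satisfying $E(\mathbf 1'\mathbf z_U)^2\le an$ for all nonempty $U$ has
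$$
\frac1{|\mathcal F|}\sum_{f\in\mathcal F}E|X'\mathbf z_f|^2\ge c\,np .
$$

The BFE gives the value $np$, and Theorem 2 gives $o(np)$ when $pK^{d-1}=o(n)$. Designs with equal treatment group sizes have $\mathbf 1'\mathbf z_U=0$. Corollary 2 therefore applies to all their rerandomizations, whatever the tiers and acceptance probabilities.

## 6. Extensions

The threshold in class "all" is exact. Below it, however, our bounds determine $v_{\rm all}$ up to constants only when $\kappa_{\rm all}\asymp\min\{\kappa_{\rm adj},\kappa_{\rm des}\}$. In general, a gap between $\epsilon_{\rm all}$ and $\epsilon_{\rm all}^{1/2}$ remains. Theorem 4 covers the usual estimators and does not cover the combined procedure of Theorem 3.

We have not determined the thresholds when $|\mathcal T||\mathcal H|>n$, where the upper bounds still hold. The lower bounds also use dense coefficient vectors, so sparsity assumptions could change the comparison between design and analysis.

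# Supplementary Material

Appendix A1 treats the SBFE, and Appendix A2 treats regression adjustment. Appendix A3 proves the lower bounds, and Appendix A4 deduces Theorem 1. Appendix A5 proves Theorem 4.

## A1. Sampling properties under the SBFE

The next lemma restates the unbiasedness and sub-Gaussian theorems of Harshaw et al. (2024) for the algorithm of Bansal et al. (2019).

**Lemma A1.** Let $\Psi$ have $n$ rows, each with squared norm at most $\Lambda$. The Gram–Schmidt walk design with robustness parameter $1-\eta$ produces, in polynomial time, a vector $\mathbf s\in\{-1,+1\}^n$ with $E\mathbf s=0$. For all vectors $y$ and $\gamma$,
$$
E\exp\{\mathbf s'(y+\Psi\gamma)\}\le e^{\sigma^2/2},\qquad\sigma^2=\frac{|y|^2}{1-\eta}+\frac{\Lambda|\gamma|^2}{\eta}.
$$

In particular, $\mathbf s'(y+\Psi\gamma)$ has second moment at most $\sigma^2$ and fourth moment at most $16\sigma^4$. Independent signs satisfy the same bounds when $\Psi=0$.

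**Lemma A2.** Under the SBFE, condition on the first $k_0\ge0$ columns of $Z$. The remaining coordinates of each $Z_i$ are then uniform. Let $u_i$ be functions on $\{-1,+1\}^K$, possibly depending on the conditioned columns. For any vectors $\gamma_U$,
$$
\operatorname{Var}\sum_i\Big\{u_i(Z_i)+\sum_{U\in\mathcal F}g_U(Z_i)x_i'\gamma_U\Big\}
\le\frac{\sum_i\operatorname{Var}u_i(Z_i)}{1-\eta}+\frac{L\delta}\eta\sum_{U\in\mathcal F}|\gamma_U|^2.\tag{A1}
$$
If $k_0=0$ and $\eta\le1/2$, then, for an absolute constant $C$,
$$
E\Big[\sum_i\{u_i(Z_i)-E_0u_i\}\Big]^4\le Cn\sum_iE_0u_i^4.\tag{A2}
$$
The only requirement on the covariates is $\max_i|x_i|^2\le L$.

*Proof.* Each $Z_{ik}$ is a fair sign given all earlier columns, which proves uniformity. Average $u_i$ over the coordinates after $k$, set the coordinates before $k$ to their assigned values, and let $\Delta_{ik}$ be half the difference between the values at $z_k=1$ and $z_k=-1$. Then $\Delta_{ik}$ is determined by the first $k-1$ columns, and
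$$
u_i(Z_i)-Eu_i(Z_i)=\sum_{k>k_0}Z_{ik}\Delta_{ik},\qquad
\operatorname{Var}u_i(Z_i)=\sum_{k>k_0}E\Delta_{ik}^2 .
$$

Put $\gamma^k=(\gamma_U)_{U\in\mathcal F^k}$. The centered sum in (A1) is the sum, over $k>k_0$, of the martingale differences
$$
d_k=\sum_iZ_{ik}(\Delta_{ik}+\psi_{ik}'\gamma^k).
$$
Since $|\psi_{ik}|^2\le L\delta$, Lemma A1 bounds the conditional variance of $d_k$ by
$$
\sigma_k^2=\frac{\sum_i\Delta_{ik}^2}{1-\eta}+\frac{L\delta|\gamma^k|^2}{\eta}.
$$
Taking expectations and summing gives (A1).

For (A2), take $\gamma=0$. The conditional fourth moment of $d_k$ is at most $16\sigma_k^4$. Rosenthal's martingale inequality and the Cauchy–Schwarz inequality give
$$
E\Big(\sum_kd_k\Big)^4\le C_1E\Big(\sum_k\sigma_k^2\Big)^2\le4C_1n\sum_iE\Big(\sum_k\Delta_{ik}^2\Big)^2 .
$$
Burkholder's inequality, applied to each unit, bounds the last expectation by $C_2E_0u_i^4$. See Hall and Heyde (1980, Theorems 2.10 and 2.12) for these two martingale inequalities. $\square$

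*Proof of Proposition 2.* In every nonempty $S$, some factor lies in at most $r|\mathcal F_S|/|S|$ members of $\mathcal F_S$. Repeatedly delete a factor lying in the fewest members, and assign the factors in reverse order. If $k$ is deleted from $S$, then $\mathcal F^k$ consists of the members of $\mathcal F_S$ containing $k$. This proves the first claim.

If $f\triangle h\subset S$, then $f\triangle h=(f\cap S)\triangle(h\cap S)$. By hierarchy, these two sets belong to $\mathcal T_S$ and $\mathcal H_S$. This proves the remaining claims. $\square$

*Proof of Theorem 2.* Uniformity of each $Z_i$ gives unbiasedness. For (i), apply (A1) first with $u_i=y_ig_U$ and $\gamma=0$, and then with $u_i=0$ and one nonzero $\gamma_U$.

For the precision claim, take $u_i=g_fe_i$ and $\gamma_{f\triangle h}=\beta_h$ for $h\ne f$. The term with $h=f$ is constant.

For the matrix bound, let $g=\sum_fc_fg_f$ be any combination of targets and take $u_i=ge_i$. Expand $g\ell_i=\sum_Ug_Ux_i'\gamma_U$, where $U$ ranges over $\mathcal F\cup\{\emptyset\}$. When $X'X=nI$,
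$$
\sum_i\operatorname{Var}\{g(Z_i)\ell_i(Z_i)\}=n\sum_{U\ne\emptyset}|\gamma_U|^2 .
$$
Thus (A1), multiplied by $4/n^2$, is the stated inequality in the direction $(c_f)$. $\square$

## A2. Regression adjustment and its combination with balance

*Proof of Proposition 3.* Write $e_i$ for $e_i(Z_i)$. We have $\phi_i'(\theta_i-\beta)=e_i-r_i$ and $\lambda|\phi_i|^2\le\eta$. Therefore
$$
|\theta_{i+1}-\beta|^2-|\theta_i-\beta|^2\le\lambda\{2r_ie_i-(2-\eta)r_i^2\}\le\lambda\Big(\frac{e_i^2}{1-\eta}-r_i^2\Big).
$$
For any starting value, summation gives
$$
\sum_ir_i^2\le\frac{\sum_ie_i^2}{1-\eta}+\frac{|\theta_1-\beta|^2}\lambda.\tag{A3}
$$
Given the earlier units, the $i$th summand of (4.1) has mean $E_0(g_fY_i)$. Its conditional variance is at most the conditional mean of $r_i^2$. Orthogonality of martingale differences and (A3) finish the proof. The argument also applies to $f=\emptyset$. $\square$

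**Lemma A3.** The estimator (4.1) equals $(2/n)\sum_i\{g_f(Z_i)+D_i\}Y_i(Z_i)$, where $D_i$ depends only on $Z$ and $X$. Under the BFE, $E(D_i\mid Z_i)=0$ and $E(D_i^2\mid Z_i)\le\eta$.

*Proof.* The estimator is linear in the responses. Set the $i$th response to one and the others to zero. This shows that
$$
D_i=\sum_{j>i}\{g_f(Z_j)r_j+\nu_j'\theta_j\},
$$
where the recursion starts at $\theta_{i+1}=\lambda\phi_i$ and has zero responses. Given $Z_i$, the summands are martingale differences. Applying (A3) with $\beta=0$ and $e=0$ bounds the second moment by $\lambda|\phi_i|^2\le\eta$. $\square$

*Proof of Theorem 3.* Write $\kappa=\kappa_{\rm all}$, and note that $\kappa\ge1$. The deletions stop because $|\mathcal H_\emptyset|=1$.

While $|\mathcal H_S|>\kappa$, the definition of $\kappa$ forces $|\mathcal T_S||\mathcal H_S|\le\kappa|S|$. By the proof of Proposition 2, the deleted factor lies in at most $2d\kappa$ members of $\mathcal F_S$. Hence $\delta\le2d\kappa$ and $|\mathcal H_W|\le\kappa$. No member of the tier ends in the core, so the core columns form a BFE.

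Put $f_0=f\cap W$ and $f_1=f\setminus W$. Let $\bar Y_i,\bar\ell_i,\bar e_i$ be the averages of $g_{f_1}Y_i,\ g_{f_1}\ell_i,\ g_{f_1}e_i$ over the coordinates outside $W$. Let $\tilde Y_i,\tilde\ell_i,\tilde e_i$ be the corresponding remainders. Then $\|\bar e\|^2+\|\tilde e\|^2=\|e\|^2$ and $\|\tilde Y\|\le\|Y\|$. By Lemma A3,
$$
\frac n2\tilde\tau_f=\sum_i\{g_{f_0}(Z_i)+D_i\}\bar Y_i(Z_i)+\sum_i\{g_{f_0}(Z_i)+D_i\}\tilde Y_i(Z_i),\tag{A4}
$$
where $D_i$ depends only on the core columns. Given those columns, the first sum is fixed and the second has mean zero. Their variances therefore add.

First, we have
$$
\bar\ell_i=\sum_{h:\,h\setminus W=f_1}g_{h\cap W}\,x_i'\beta_h .
$$
The sets $h\cap W$ in this sum are distinct members of $\mathcal H_W$. By the proof of Proposition 3, the first sum in (A4) has mean $n\tau_f/2$ and variance at most
$$
\frac{n\|\bar e\|^2}{1-\eta}+\frac{L|\mathcal H_W|}{\eta}\|\beta\|^2 .
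$$

Second, write the summands of the other sum as $g_{f_0}\tilde\ell_i+u_i$, where $u_i=g_{f_0}\tilde e_i+D_i\tilde Y_i$. Here
$$
g_{f_0}\tilde\ell_i=\sum_{h:\,h\setminus W\ne f_1}g_{f\triangle h}\,x_i'\beta_h ,
$$
and every $f\triangle h$ in this sum belongs to $\mathcal F\setminus\mathcal F_W$.

The coordinates of $Z_i$ outside $W$ are independent of all core columns. Lemma A3 therefore gives $Eu_i(Z_i)^2\le E_0\tilde e_i^2+\eta E_0\tilde Y_i^2$. Apply (A1) conditionally on the core and take expectations. The second sum has variance at most
$$
\frac{n(\|\tilde e\|^2+\eta\|Y\|^2)}{1-\eta}+\frac{L\delta}\eta\|\beta\|^2 .
$$
Add the two bounds, divide by $n$, and use $\|Y\|^2\le2\|e\|^2+2\|\beta\|^2$. $\square$

## A3. Lower bounds

Any auxiliary randomness in a procedure is independent of the potential outcomes. It does not affect the posterior distributions below.

*Proof of Proposition 1.* Take $\beta=0$ and $e_i(z)=\xi_i+\alpha g_f(z)$. Let the $\xi_i$ be independent standard Gaussians, and let $\alpha$ be an independent centered Gaussian with variance $n^{-1/2}$. Then $\tau_f=2\alpha$ and $E\|e\|^2=1+n^{-1/2}$. For every $Z$, the posterior variance of $\alpha$ is $1/(n+n^{1/2})$. Averaging Definition 1 over this prior gives the claim. $\square$

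Write $\|\cdot\|_{\rm F}$ for the Frobenius norm. We use the following case of the Hanson–Wright inequality (Rudelson and Vershynin, 2013). If $X$ is an $n\times p$ matrix of independent signs and $\Pi$ is a fixed orthogonal projection of rank $r$, then
$$
\Pr(\|\Pi X\|_{\rm F}^2\le pr/2)\le2e^{-c_0pr},\tag{A5}
$$
where $c_0>0$ is absolute.

**Lemma A4.** Let $M$ and $G$ be $n\times F$ matrices with $\|G\|_{\rm F}^2=nF$ and $\|M'G/n-I\|_{\rm F}^2\le F/16$. For $X$ as in (A5),
$$
\Pr(\|X'M\|_{\rm F}^2\le npF/64)\le2e^{-c_0pF/2}.
$$

*Proof.* At most $F/4$ singular values of $M'G/n-I$ exceed $1/2$. At most $F/4$ singular values of $G$ exceed $2\sqrt n$. Hence, on a subspace of dimension at least $F/2$,
$$
|M'Gu|\ge n|u|/2\quad\text{and}\quad|Gu|\le2\sqrt n\,|u|.
$$
The map $G$ is injective on this subspace, and its image satisfies $|M'y|\ge\sqrt n|y|/4$. By the min–max principle, $MM'\ge(n/16)\Pi$ for a spectral projection $\Pi$ of rank at least $F/2$. Now apply (A5). $\square$

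*Proof of Theorem 5.* Put $q=8a+5$ and $c=1/(64q)$, and take $n\ge16q$. By discarding pairs, we may assume $F\le n/(16q)$. This divides $F$ by at most $32q$ and does not increase $s$ or $t$, so it changes only $C$.

For an assignment $Z$ and weights $w=(w_f)\in\mathbb R^{nt}$, define two matrices with columns indexed by $(f,h)\in P$. The columns of $M$ are $w_f\circ\mathbf z_h$, and those of $G$ are $\mathbf z_{f\triangle h}$. Set
$$
\Phi_X(Z,w)=\frac{|w|^2}{nt}+\frac{\|M'G-nI\|_{\rm F}^2}{nF^2}+\frac{\|X'M\|_{\rm F}^2}{c\,npF}.
$$

**First, a precise procedure makes $\Phi_X$ small.** Fix $X$ and an $(a,c)$-precise procedure. Fix a target $f$ occurring in $P$, and put $\mathcal H^f=\{h:(f,h)\in P\}$ and $N_f=|\mathcal H^f|$. Let $\pi_f$ be the distribution of $h\triangle f'\triangle h'$, where $h$ is uniform on $\mathcal H^f$ and $(f',h')$ is independently uniform on $P$.

Consider the prior
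$$
e_i(z)=\xi_i+\sum_U\alpha_Ug_U(z),\qquad \xi_i\sim N(0,1),\qquad\alpha_U\sim N(0,\pi_f(U)).
$$
Let $\beta_h\sim N(0,I/(cpN_f))$ for $h\in\mathcal H^f$, and let the other $\beta_h$ be zero. All these variables are independent. Then $E(a\|e\|^2+c\|\beta\|^2)=2a+1$. Since $f\ne\emptyset$ and $f\notin\mathcal H^f$, we also have $\tau_f=2\alpha_f$.

Given $Z$, the observed outcomes and $\tau_f$ are jointly centered Gaussian. The posterior mean therefore has the form $(2/n)\sum_iw_{fi}(Z)Y_i(Z_i)$. Its Bayes risk is no larger than that of the given estimator. Computing this risk yields
$$
\frac1nE_Z\Big[|w_f|^2+\sum_U\pi_f(U)\big(w_f'\mathbf z_U-n1\{U=f\}\big)^2+\frac1{cpN_f}\sum_{h\in\mathcal H^f}|X'(w_f\circ\mathbf z_h)|^2\Big]\le2a+1.\tag{A6}
$$
In case (ii), the same calculation holds directly with $w_f=\mathbf z_f$.

Because $P$ is separated, the entry of $M'G-nI$ in position $((f,h),(f',h'))$ is $w_f'\mathbf z_U-n1\{U=f\}$, with $U=h\triangle f'\triangle h'$. Average the first term of (A6) over targets with weights $1/t$. Average the other two terms with weights $N_f/F$. This gives
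$$
E_Z\Phi_X(Z,w(Z))\le2(2a+1).\tag{A7}
$$
By Markov's inequality, $\Phi_X(Z,w(Z))\le q-1$ with design probability at least $1/2$.

**Second, the weights can be discretized.** We use random rounding, a device used to construct nets by Livshyts (2021). Round the coordinates of $w$ independently and without bias to neighboring points of $\sqrt c\,\mathbb Z$. Each rounding error has variance at most $c/4$.

Every entry of $M'G$ and $X'M$ is a signed sum of the $n$ coordinates of one $w_f$. The three terms of $\Phi_X$ therefore increase in expectation by at most $c/4$, $c/4$ and $1/4$. Thus $\Phi_X(Z,w)\le q-1$ implies $\Phi_X(Z,w^*)\le q$ for some $w^*$ in
$$
\mathcal W=\{w\in\sqrt c\,\mathbb Z^{nt}:|w|^2\le qnt\}.
$$
This set does not depend on $X$ or $Z$. Moreover,
$$
|\mathcal W|\le\Big(e\sum_{j\in\mathbb Z}e^{-cj^2/q}\Big)^{nt}=e^{C_1nt},
$$
where $C_1$ depends only on $a$.

**Third, we take a union bound.** Fix $(Z,w)$ and let $X$ be random. The event $\Phi_X(Z,w)\le q$ is empty unless
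$$
\|M'G/n-I\|_{\rm F}^2\le qF^2/n\le F/16 .
$$
It also requires $\|X'M\|_{\rm F}^2\le npF/64$. By Lemma A4, its probability is at most $2e^{-c_0pF/2}$.

Only $s$ columns of $Z$ enter $\Phi_X$. In case (i), there are at most $2^{ns}e^{C_1nt}$ choices of $(Z,w)$. In case (ii), $w$ is determined by $Z$ and no rounding is needed, so there are at most $2^{ns}$ choices. Taking $C$ large proves both cases.

In case (iii), fix $Z$. Some $w\in\mathcal W$ has $\Phi_X(Z,w)\le q$ with $X$-probability at most $2e^{C_1nt-c_0pF/2}$. Precision requires this event to have design probability at least $1/2$. The design does not depend on $X$, so Fubini's theorem and Markov's inequality bound the probability of such $X$ by $4e^{C_1nt-c_0pF/2}$. This is at most $e^{-n}$ for large $C$. $\square$

*Proof of Corollary 2.* Use the constants $q$ and $c$ above, and suppose that the average imbalance is less than $cnp$. We must choose a subfamily without reference to $X$.

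Partition $\mathcal F$, in advance, into at most $32q$ groups of nearly equal size, each of size at most $n/(16q)$. Some group has average imbalance less than $cnp$. For that group, take the pairs $(f,\emptyset)$ and the weights $w_f=\mathbf z_f$. The three terms of $\Phi_X$ have expectations at most $1$, $a$ and $1$, so (A7) holds.

Each group has size at least a constant times $K^d$ and involves at most $K$ factors. Apply the union bound for case (ii), together with a union bound over the groups. $\square$

## A4. The three thresholds

*Proof of Theorem 1.* For the first two upper bounds, take $\eta=1-1/a$ in Proposition 3 and Theorem 2, and use Proposition 2. The BFE bound $a/(a-1)$ from Section 2.2 is available in all three classes and gives the truncation at one. For small $\epsilon_{\rm all}$, take $\eta=\epsilon_{\rm all}^{1/2}$ in Theorem 3. Otherwise the BFE bound suffices.

For the lower bounds, we first construct separated sets. Let $R$ denote $F/t$, $F/s$ or $F/(s+t)$ in the classes adj, des and all, respectively. We claim that $P$ can be chosen with $F\le n$ and $R\ge c_d\kappa_\bullet$, where $c_d>0$ depends only on $d$.

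In class adj, take a nonempty target $f$ and $P=\{f\}\times(\mathcal H\setminus\{f\})$. Then $t=1$ and $F\ge|\mathcal H|/2$.

In the other classes, take a set $S$ attaining the relevant maximum. If $\mathcal T_S=\{\emptyset\}$, add to $S$ a factor whose main effect is a target. This loses at most a factor of two. Choose $t_0$ nonempty members of $\mathcal T_S$, where
$$
t_0=|\mathcal T_S|-1\ \text{ in class des},\qquad t_0=\min\{|\mathcal T_S|-1,|S|\}\ \text{ in class all}.
$$
For each distinct union $f\cup h$ of a chosen target and a member of $\mathcal H_S$, retain one pair $(f,h\setminus f)$. By hierarchy, these pairs form a separated set.

A set of size at most $2d$ can be written as an ordered union in at most $9^d$ ways. Hence
$$
9^{-d}t_0|\mathcal H_S|\le F\le|\mathcal T||\mathcal H|\le n .
$$
Since $s\le|S|$, $t\le t_0$ and $|\mathcal T_S|-1\ge|\mathcal T_S|/2$, the claim follows.

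Now take $p=\lceil Cn/R\rceil$ in Theorem 5. Because $1/(2d+1)\le R\le n$, we have $p\le(C+1)n/R\le C_2n$. A sign matrix has operator norm $O(\sqrt n+\sqrt p)$ with probability at least $1/2$ (Vershynin, 2018, Theorem 4.4.5). Thus some sign matrix $X$ satisfies both $X'X\le C_3nI$ and the conclusion of Theorem 5. In class adj, this $X$ may depend on the given design.

Set $\sigma^2=\min\{1/C_3,L/p\}$, so that $\sigma X\in\mathcal X(n,L)$. A procedure that is $(a,v)$-precise for $\sigma X$ is $(a,v/\sigma^2)$-precise for $X$. Therefore
$$
v\ge c\sigma^2\ge c'\min\{1,L\kappa_\bullet/n\}.\qquad\square
$$

*Proof of Corollary 1.* For sufficiency, take $\eta=\epsilon_\bullet^{1/2}$ in Proposition 3, Theorem 2 or Theorem 3. For necessity, apply Theorem 1 with $a=2$. $\square$

## A5. Peakedness and asymptotic conservativeness

*Proof of Theorem 4.* Let $\mathcal B$ denote the blocks, and assume $\eta\le1/2$. By (A1), each $|I_b|$ has mean $n/B$ and variance at most $2n/B$. Hence
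$$
\max_b|I_b|\le n/B+O_p(\sqrt n)=O_p(n/B).
$$

Write $T_b=\mu_b+R_b+N_b$, where $\mu_b=E(T_b\mid\mathcal B)$. Here $R_b$ and $N_b$ are the conditionally centered contributions of $e$ and $\ell$. Given $\mathcal B$, the pairs $(R_b,N_b)$ are independent, and
$$
\sqrt n(\hat\tau-\tau)=\sum_b(R_b+N_b).
$$
Put $\Sigma_n=\sum_b\operatorname{Cov}(R_b\mid\mathcal B)$. Applying Lemma A2 in each block gives
$$
\sum_bE(|N_b|^2\mid\mathcal B)=O(v_n),\qquad
\Sigma_n\le\frac{nV^\perp}{1-\eta},\qquad
\sum_bE(|R_b|^4\mid\mathcal B)=O_p(B^{-1}).\tag{A8}
$$

*Part (i).* The matrices $nV$ and $nV^\perp$ are bounded, so (A8) gives tightness. Applying (A1) to the full outcomes with $\gamma=0$ bounds the conditional covariance of $\sum_b(R_b+N_b)$ by $nV/(1-\eta)$. With (A8), this implies $\Sigma_n\le nV+o(1)I$.

The fourth-moment bound in (A8) is Lyapunov's condition. For every fixed $y$, it gives
$$
E\Big\{\exp\Big(\mathrm i\,y'\sum_bR_b\Big)\,\Big|\,\mathcal B\Big\}-\exp(-y'\Sigma_ny/2)\to0
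$$
in probability. Also, $\sum_bN_b=o_p(1)$.

Pass to a further subsequence on which $\Sigma_n$ converges in law. The limit of $\sqrt n(\hat\tau-\tau)$ is then a mixture of centered Gaussian laws, with covariances bounded by both $\lim nV$ and $\lim nV^\perp$. A centered Gaussian law with smaller covariance is more peaked (Anderson, 1955). This proves (i).

*Part (iii).* Let $\Omega=\sum_b(\mu_b-\bar\mu)(\mu_b-\bar\mu)'$ and $e_{if}=E_0(g_fe_i)$. Set $\beta_f=0$ if $f\notin\mathcal H$. Let $Z_i^0$ be the artificial factors of unit $i$. Parseval's identity gives
$$
\Omega_{ff}=\frac4{nB}\sum_{U\ne\emptyset}\Big\{\sum_ig_U(Z_i^0)(e_{if}+x_i'\beta_f)\Big\}^2,
$$
where $U$ ranges over the artificial effects. Their load is at most $B$, so (A1) gives
$$
E\Omega_{ff}\le\frac{4\sum_ie_{if}^2}{n(1-\eta)}+4v_n|\beta_f|^2.
$$
Within the blocks, (A1) gives
$$
\sum_b\operatorname{Var}(T_{bf}\mid\mathcal B)\le\frac{4\sum_i(E_0e_i^2-e_{if}^2)}{n(1-\eta)}+4v_n\sum_{h\ne f}|\beta_h|^2.
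$$
Part (iii) follows from $E(\hat\Sigma_{ff}\mid\mathcal B)\le\Omega_{ff}+\sum_b\operatorname{Var}(T_{bf}\mid\mathcal B)$. We have also shown that $\operatorname{tr}\Omega=O_p(1)$.

*Part (ii).* If the $N_b$ are omitted from $\hat\Sigma$, it becomes
$$
\Omega+\sum_b\{(\mu_b-\bar\mu)R_b'+R_b(\mu_b-\bar\mu)'\}+\sum_bR_bR_b'-\frac1B\Big(\sum_bR_b\Big)\Big(\sum_bR_b\Big)'.
$$
By (A8), $\max_bE(|R_b|^2\mid\mathcal B)=O_p(B^{-1/2})$. Conditional independence and $\operatorname{tr}\Omega=O_p(1)$ then show that the second term is $O_p(B^{-1/4})$. The third term is $\Sigma_n+O_p(B^{-1/2})$, and the last is $O_p(B^{-1})$.

By the Cauchy–Schwarz inequality, restoring the $N_b$ changes this matrix by $O_p(v_n^{1/2})$. Thus, with probability tending to one,
$$
\hat\Sigma+\omega_nI\ge\Gamma_n:=\Sigma_n+\omega_nI/2 .
$$

Because $v_n/\omega_n\to0$, we have $\Gamma_n^{-1/2}\sum_bN_b=o_p(1)$. The vectors $\Gamma_n^{-1/2}R_b$ have total conditional covariance at most $I$. Their conditional fourth moments sum to $O_p(B^{-1}\omega_n^{-2})=o_p(1)$.

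As in part (i), every limit of $\Gamma_n^{-1/2}\sqrt n(\hat\tau-\tau)$ is therefore more peaked than $N(0,I)$. Apply the portmanteau theorem to the open ball with squared radius $\chi^2_{m,1-\alpha}$. This proves (ii). $\square$
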